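# Minimax Regret of Designing Decision Support Systems under Higher-Order Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets asks a human expert to pick one of the labels shortlisted by a conformal predictor. Straitouri and Gomez Rodriguez argued that, if removing wrong labels never hurts the expert, the best of $m$ conformal predictors can be learned with regret $O(\sqrt{T\log m\log T})$ in $T$ rounds. In this paper, we ask how much monotonicity this rate requires and whether it can be improved. We call an expert $r$-monotone if, on every sample, the first $r$ differences of her success probability with respect to the set size alternate in sign. For each finite $r$, the minimax regret is $T^{(r+1)/(2r+1)}$ up to logarithmic factors, once $m$ and the number of labels $L$ are at least $T^{1/(2r+1)}$. Hence no algorithm attains the announced rate uniformly in $L$, and no fixed order of monotonicity repairs this. Monotonicity of all orders describes random utility experts who treat wrong labels symmetrically. For them, we show that the minimax regret is $\Theta(\sqrt{T\min\{m,\log L\log T\}})$, provided that $e^{(\log\log T)^2}\le L\le T$ and $m$ lies between an absolute constant and $T^2$. For $m=L$, this is exactly the announced rate.

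## 1 Introduction

One way to help a human expert with a classification task is to shorten the list of labels she may choose from (Straitouri et al., 2023). A short list is easier to choose from, but it is more likely to miss the correct label. Conformal prediction controls this trade-off with one threshold, and a calibration set of size $m$ offers $m$ candidate thresholds.

Straitouri and Gomez Rodriguez (2024), henceforth SG, proposed to learn the threshold with a bandit algorithm. They assumed *counterfactual monotonicity*: an expert who succeeds on a set would also have succeeded on a smaller set containing the correct label. Their Theorem 1 states a regret of $O(\sqrt{T\log m\log T})$, exponentially better in $m$ than generic bandit guarantees.

Monotonicity only says that each additional wrong label hurts. Models of forced choice say more: each one hurts less than the previous one, these decrements themselves shrink, and so on. Our goal is to find the best possible regret at every level of this hierarchy.

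### 1.1 Our Contributions

Our main result concerns the top of the hierarchy. Under monotonicity of all orders, and in the parameter range given in the abstract, we determine the minimax regret up to constants:
$$\Theta\Big(\sqrt{T\min\{m,\ \log L\,\log T\}}\Big).$$
The lower bound hides the best predictor in one of $\log T$ positions at each of $\log L$ scales of set size. The upper bound lets the success curve vary arbitrarily from sample to sample, yet pays no union bound over predictors.

For finite order $r$ and $m,L\ge T^{1/(2r+1)}$, we prove a lower bound of order $T^{(r+1)/(2r+1)}$ and match it up to logarithmic factors. All our hard instances satisfy counterfactual monotonicity. The rate of SG is therefore unattainable at every fixed order and, for $m=L$ in the above range, optimal at infinite order.

### 1.2 Further Related Work

Our work draws on prediction sets for decision support, structured bandits, and forced choice.

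Follow-up work to SG studies counterfactual harm (Straitouri et al., 2024), sets beyond conformal ones (De Toni et al., 2024) and sequential tasks (Straitouri et al., 2025). It does not address the regret under higher-order monotonicity.

Among structured bandits, the case $r=1$ is essentially known. Kleinberg and Leighton (2003) obtain $T^{2/3}$ for posted pricing, and we borrow their device of perturbing a flat reward curve. Zuo (2026) proves a bound of $\Omega(\min\{\sqrt{mT},T^{2/3}\})$ for sums of an increasing and a decreasing loss. The exponent $(r+1)/(2r+1)$ arises for a fixed $r$-smooth reward (Wang et al., 2021), and our finite-order lower bound adapts the usual smooth bumps. Our upper bounds need different arguments, because accuracy need not be smooth in the threshold.

Closest to our main result are bounds for bandits with analytic kernels (Scarlett et al., 2017; Ma and Scarlett, 2026), which concern one function on a fixed domain. Here the function and the available set sizes change with each sample, and the function is truncated at a point revealed only afterwards. Linear bandits with expert advice (Bubeck et al., 2012) allow changing features, but require them in advance and pay an extra factor $\sqrt{\log m}$.

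Finally, our inequalities are the symmetric case of those of Block and Marschak (1960) and Falmagne (1978). Kellen et al. (2021) test them on human recognition memory, and Zheng et al. (2018) use a related moment representation for classifiers.

## 2 Choosing among Nested Prediction Sets

There are $L$ labels. A classifier and a calibration set define $m$ conformal predictors, or *arms*, with sets $\mathcal C_1(x)\subseteq\dots\subseteq\mathcal C_m(x)$. Arm $a$ keeps the labels whose conformal score is at most the $a$-th smallest calibration score.

In round $t$, a sample $\omega_t=(x_t,y_t)$ is drawn i.i.d. The system sees $x_t$ and picks an arm $a_t$, and the expert predicts $\hat y_t\in\mathcal C_{a_t}(x_t)$. The system then sees $y_t$ and $o_t=\mathbb 1\{\hat y_t=y_t\}$. An empty set counts as a failure. Given $\omega_t$, $a_t$ and the past, $o_t$ has mean $f_{\omega_t}(a_t)$. As in SG, let
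$$\mu(a)=\mathbb E f_\omega(a),\qquad \Delta(a)=\max_b\mu(b)-\mu(a),\qquad R(T)=\sum_{t\le T}\Delta(a_t).$$
Throughout, $c,C>0$ denote absolute constants, and $\log$ is the natural logarithm.

## 3 Monotonicity through a Forced-Choice Lens

Let $z_a(x)=\max\{|\mathcal C_a(x)|-1,0\}$. This is the number of wrong labels in $\mathcal C_a(x)$ whenever it contains $y$. A *success curve* is a function $g:\{0,\dots,L-1\}\to[0,1]$ with $g(0)=1$. Write $\nabla g(z)=g(z)-g(z+1)$. For $r\in\{1,2,\dots,\infty\}$, call $g$ *$r$-monotone* if $\nabla^sg\ge0$, wherever defined, for all integers $s\le r$.

**Assumption 1 (Monotonicity of order $r$).** For each $\omega=(x,y)$ there is an $r$-monotone success curve $g_\omega$ such that
$$f_\omega(a)=\mathbb 1\{y\in\mathcal C_a(x)\}\,g_\omega(z_a(x)).$$

The curves $g_\omega$ are unknown and need not be related to each other. Nested sets are determined by their size, so counterfactual monotonicity implies order $1$. Order $2$ says that additional wrong labels do diminishing harm.

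To interpret infinite order, start from $g(z)=g(N)+\sum_{j=z}^{N-1}\nabla g(j)$ and iterate. For $z\le N\le L-1$ and finite $r$, this gives Newton's formula
$$g(z)=\sum_{s<r,\ s\le N}\binom{N-z}{s}\nabla^sg(N-s)+\sum_{j=z}^{N-r}\binom{j-z+r-1}{r-1}\nabla^rg(j).\tag{1}$$
If $g$ is $\infty$-monotone, taking $r>N$ gives
$$g(z)=\sum_{s=0}^N\theta_s\binom{N-z}{s}\Big/\binom Ns,\qquad\theta_s\ge0,\qquad\sum_s\theta_s=g(0)=1.\tag{2}$$

With $N=L-1$, this is the curve of an expert who picks the top available label in a random ranking. With probability $\theta_s$, a uniformly random set of $s$ wrong labels outranks $y$. Conversely, suppose the wrong labels are exchangeable in the ranking. Then $\nabla^sg(z)$ is the probability that $z$ given wrong labels rank below $y$ and $s$ others rank above it. Thus the $\infty$-monotone curves are exactly the curves of such experts.

Let $R_r^*$ be the minimax value of $\mathbb E[R(T)]$ over instances with $m$ arms and $L$ labels that satisfy Assumption 1 and counterfactual monotonicity. Our upper bounds use only Assumption 1.

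## 4 Hiding the Optimal Conformal Predictor

We choose the label distribution so that the coverage gained by enlarging a set exactly cancels the added confusion. All arms then tie. If the success curve admits $K$ nearly disjoint bumps of height about $\sqrt{K/T}$, the problem is as hard as a $K$-armed bandit.

At order $r$, there is room for about $T^{1/(2r+1)}$ bumps. At infinite order, we instead use polynomials in $e^{-z/M}$. A polynomial bump of degree $n$ has coefficients of size $e^{O(n)}$, which a height near $T^{-1/2}$ absorbs up to $n\asymp\log T$. The construction can be repeated at $\log L$ scales $M$. This yields the following theorem (proven in Appendix A).

**Theorem 1.** There is an absolute constant $m_0$ such that:

(a) If $m\ge m_0$, $\log^2T\le L\le T$ and $T$ is large enough, then $R^*_\infty\ge c\sqrt{T\min\{m,\log L\log T\}}$.

(b) If $r$ is finite, $m,L\ge T^{1/(2r+1)}$ and $T\ge T_0(r)$, then $R^*_r\ge c_r\,T^{(r+1)/(2r+1)}$ for some $c_r>0$.

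**Remarks.** Both bounds hold in expectation over an i.i.d. calibration set, even if the algorithm knows the distribution of samples and observes $\hat y_t$.

Part (b) contradicts Theorem 1 of SG, whose constant does not depend on $L$. Their proof applies Hoeffding's inequality to inferred rewards, but whether a reward can be inferred depends on the outcome. For example, take two arms that always contain $y$. Their algorithm pulls arm 1 and, upon failure, records a failure for both arms. Upon success, it pulls arm 2 on a fresh sample. The reward recorded for arm 2 thus has mean $\mu(1)\mu(2)$ rather than $\mu(2)$.

## 5 Finding the Optimal Conformal Predictor using Higher-Order Monotonicity

We first treat infinite order. The algorithm works in phases and keeps sets of active arms $A_1\supseteq A_2\supseteq\cdots$.

**Features.** Start from $N=L-1$ and repeatedly replace $N$ by $\lfloor N/2\rfloor$. This splits $\{0,\dots,L-1\}$ into $J=\Theta(\log L)$ *octaves*, namely the sets $\{z:N/2<z\le N\}$ and finally $\{0\}$. Put
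$$B=\lceil\log_2T\rceil,\qquad d=JB,\qquad D=18d+1.$$
Give each octave its own $B$ coordinates of $\mathbb R^d$. If $z$ is in the octave with top $N$, let $\phi(z)$ have entries $\binom{N-z}{s}/\binom Ns$, $0\le s<B$, in those coordinates. Entries with $s>N$, and all other coordinates, are zero.

These ratios are at most $2^{-s}$, so $1\le|\phi(z)|^2\le2$. By (2), each $\infty$-monotone $g$ has a vector $\theta$, of norm at most one in each octave, with
$$|g(z)-\langle\theta,\phi(z)\rangle|\le1/T\quad\text{for all }z.\tag{3}$$
We abbreviate $\phi_a=\phi(z_a(x))$.

**Estimates.** Given $\omega$, consider the arms that contain $y$. Those in the same octave as the smallest one form the *edge*, and the others form the *interior*. We estimate the two parts of $f_\omega$ in separate rounds. If $\mathcal E$ is the part being estimated and $a_t\sim q$, set
$$Q=\lambda\,\mathrm{Id}+\sum_{a\in\mathcal E}q(a)\phi_a\phi_a^\top,\qquad v_t(a)=\mathbb 1\{a\in\mathcal E\}\,Q^{-1/2}\phi_a,\qquad Z_t(a)=o_t\langle v_t(a),v_t(a_t)\rangle.\tag{4}$$
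The two designs below specify $q$ and $\lambda$.

**Interior design.** For each $x$, let $G_0=\mathrm{Id}$. For $j\ge1$, follow the polygon through the points $G_{j-1}^{-1/2}\phi_a$, $a\in A_j$, in increasing order of $a$. Group the arms by the integer part of the length travelled. This gives a partition $\mathcal P_j(x)$ of $A_j$ into intervals, which we call *cells*. Appendix B shows that there are at most $D$ of them. Call the first arm of each cell a level-$j$ *representative*, and set
$$G_j=\tfrac14G_{j-1}+\sum_{\text{level-}j\text{ representatives }a}\phi_a\phi_a^\top.$$
In phase $\ell$, the design puts probability $4^{j-\ell}/(2D)$ on each level-$j$ representative for $x_t$, for every $j\le\ell$. The remaining probability goes to an incumbent arm $b_{\ell-1}$. It uses $\lambda=4^{-\ell}/(2D)$.

**Edge design.** Let $\lambda=T^{-2}$. Scan $A_\ell$ downwards, and add $a$ to an initially empty set $\mathcal U(x)$ whenever
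$$\phi_a^\top\Big(\lambda\,\mathrm{Id}+\sum_{b\in\mathcal U(x)}\phi_b\phi_b^\top\Big)^{-1}\phi_a>1.$$
This is a greedy form of online row sampling (Cohen et al., 2016). The design is $q=\frac12\mathrm{Unif}(\mathcal U(x_t))+\frac12p_t$. Here $p_t(a)\propto\prod_{t'}\big(1+|v_{t'}(a)|^2/(8d^2)\big)$ on $A_\ell$, where $t'$ ranges over the earlier edge rounds of the phase.

We also use the MOSS algorithm. On $K$ stochastic arms with rewards in $[0,1]$, its expected regret after $n$ rounds is at most $49\sqrt{Kn}$ (Audibert and Bubeck, 2009).

> **Algorithm 1.** Let $n_\ell=D4^\ell$, $\ell_0=\lceil2\log_2d\rceil$, $\bar\ell=\min\{\ell:n_\ell\ge T\}$ and $\epsilon_\ell=3^{\bar\ell-\ell}2^{-\bar\ell}$. Let $A_\ell=[m]$ for $\ell\le\ell_0$, and let $b_\ell=1$ for $\ell<\ell_0$. For $\ell=\ell_0,\dots,\bar\ell$, stopping after $T$ rounds:
>
> 1. Play $n_\ell$ interior rounds and $n'_\ell=\lceil n_\ell/\log d\rceil$ edge rounds. Let $\hat\mu$ be the sum of the two averages of $Z_t$.
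> 2. Number the cells of $\mathcal P_\ell(x_t)$ consecutively. Group the active arms by the integer part of their average cell number over the interior rounds. Select a maximizer of $\hat\mu$ from each group.
> 3. Run MOSS on the selected arms for $n_\ell$ rounds. Let $b_\ell$ be the arm pulled in a uniformly random one of these rounds.
> 4. Pull $b_\ell$ another $n_\ell$ times, obtaining average reward $\tau_\ell$.
> 5. Set $A_{\ell+1}=\{b_\ell\}\cup\{a\in A_\ell:\hat\mu(a)\ge\tau_\ell-\epsilon_\ell\}$.

Some bad arms survive step 5. However, each cell splits into at most three, so they cannot attract much exploration. This is how the algorithm avoids a union bound in the following theorem (proven in Appendix B).

**Theorem 2.** Suppose Assumption 1 holds with $r=\infty$, $m\le T^2$, $e^{(\log\log T)^2}\le L\le T$, and $T$ is large enough. Then Algorithm 1 satisfies $\mathbb E[R(T)]\le C\sqrt{T\log L\log T}$.

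Using MOSS instead when $m\le\log L\log T$, and applying Theorem 1(a), we obtain our main result.

**Corollary 1.** In the range of Theorem 2, if $m\ge m_0$, then $R^*_\infty=\Theta(\sqrt{T\min\{m,\log L\log T\}})$. In particular, $R^*_\infty=\Theta(\sqrt{T\log m\log T})$ if $m=L$.

At finite order, $g_\omega$ may have kinks at unknown sizes, and (3) fails. Nevertheless, the sign of a polynomial interpolation error is known, so we can construct optimistic estimates and apply exponential weights. This yields the following theorem (proven in Appendix C).

**Theorem 3.** For every finite $r$ and all $m,L,T\ge2$, there is an algorithm that, under Assumption 1, satisfies
$$\mathbb E[R(T)]\le C\,r^{5/2}\,T^{(r+1)/(2r+1)}\sqrt{\log m\,\log L\,\log T}.$$

**Remarks.** Algorithm 1 uses $x_t$ to choose $a_t$. The protocol allows this, but $\mathbb E[R(T)]$ then need not equal the expected number of additional mistakes. The algorithm of Theorem 3 chooses without looking at $x_t$, so the two quantities coincide, as they do in our lower bounds. With $r=\lceil\log T\rceil$, it makes $O(\sqrt{T\log m\log L}\,\log^3T)$ additional mistakes in expectation at infinite order.

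## 6 Discussion and Limitations

**Experts.** Exchangeability is an idealization, since labels with high scores may be more confusing than others. This strengthens the lower bound but limits the reach of Theorem 2. We have not tested higher-order monotonicity on human data.

**Parameters.** Corollary 1 needs $L$ to grow slowly with $T$, and the constants are not optimized. Our results do not bear on the human subject study of SG, which has 16 labels.

**Methodology.** The logarithmic factors at finite order remain open. We also do not know whether Corollary 1 holds for algorithms that choose without looking at $x_t$.

## 7 Conclusions

We have determined how the regret of learning a conformal predictor depends on the order of monotonicity of the expert. With enough labels and predictors, every fixed order leaves an exponent above $1/2$. At infinite order, and in the range of Corollary 1, the problem is as hard as a bandit with $\min\{m,\log L\log T\}$ arms.

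## A Proof of Theorem 1

**Lemma 1.** Let $g_0$ be a nonincreasing success curve with $g_0(z)\in[\frac14,\frac34]$ for $z\ge1$, and let $\kappa\in(0,1]$. Suppose $h_1,\dots,h_K$ vanish at $0$ and satisfy
$$\sum_ih_i(z)^2\le1\ \text{ for all }z,\qquad\sum_{z:\,h_i(z)\ge\kappa}\nabla g_0(z-1)\ge\frac\kappa K\ \text{ for all }i.$$
Let $1280/\kappa^3\le K\le\min\{m,T\}$ and $\varepsilon=\frac\kappa{50}\sqrt{K/T}$. If every $g_i=g_0+\varepsilon h_i$ is $r$-monotone, then $R_r^*\ge\kappa^3\sqrt{KT}/4000$.

*Proof.* Use a single feature vector and labels $0,\dots,L-1$ with strictly increasing conformal scores. A calibration label $z$ then yields the set $\{0,\dots,z\}$. Let
$$\mathbb P(Y\le z)=F(z):=g_0(L-1)/g_0(z)\in[\tfrac14,1].$$

In instance $i\in\{0,\dots,K\}$, the expert draws $U$ uniformly from $[0,1]$. She answers $y$ if $y\le z$ and $U\le g_i(z)$. Otherwise she picks a uniformly random wrong label in the set. This expert is counterfactually monotone, and for $i\ge1$ her accuracy is $g_0(L-1)+\varepsilon F(z)h_i(z)$.

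Let $E_i$ be the event that some calibration label $z$ has $h_i(z)\ge\kappa$. Since $\mathbb P(Y=z)\ge\nabla g_0(z-1)/4$ and $m\ge K$, we have $\mathbb P(E_i)\ge1-e^{-\kappa/4}\ge\kappa/5$.

Let $z_t$ describe the set shown in round $t$, and let $N_i$ count the rounds with $h_i(z_t)>\kappa/8$. Then $\sum_iN_i\le64T/\kappa^2$. In instance $i$, the best accuracy on $E_i$ is at least $g_0(L-1)+\varepsilon\kappa/4$. Hence
$$R(T)\ge\frac{\varepsilon\kappa}8\big(T\,\mathbb 1_{E_i}-N_i\big).$$

Let $\mathbb P_i$ be the law of the calibration set and the whole interaction. Only the success bits depend on $i$, and $g_i(z)\in[\frac18,\frac78]$ for $z\ge1$. The chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give
$$\sum_{i\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le10\varepsilon^2\,\mathbb E_0\sum_{t,i}h_i(z_t)^2\le10\varepsilon^2T.$$
By Pinsker's and Jensen's inequalities,
$$\frac1K\sum_{i\ge1}\mathbb E_iN_i\le\frac{64T}{\kappa^2K}+T\sqrt{\frac{5\varepsilon^2T}K}\le\frac{\kappa T}{10}.$$
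The expected regret, averaged over $i\ge1$, is therefore at least $\varepsilon\kappa^2T/80$. ∎

For $u\in[0,1]$, with $0^0=1$, we have $\nabla^su^z=u^z(1-u)^s\ge0$. Hence mixtures of the curves $u^z$ are $\infty$-monotone.

**Part (a).** Choose positive integers $b\le(\log T)/27$ and $P\le\frac12\log_2L$ so that $K=Pb\le m$ and $K\ge c\min\{m,\log L\log T\}$. To do so, take $b$ as large as possible, then $P$ as large as possible. Put $n=6b$ and $\varphi_i=(2i-1)\pi/(2n)$. With $\mathsf T_s$ the Chebyshev polynomials, let
$$p_i(w)=\frac1n\Big(1+2\sum_{s=1}^{n-1}\mathsf T_s(w)\cos s\varphi_i\Big),\qquad1\le i\le n.$$
These are the Lagrange polynomials at the Chebyshev nodes. We use three classical properties:

- By discrete orthogonality of cosines, $p_i(\cos\varphi_i)=1$ and $\sum_ip_i(w)^2=\frac1n(1+2\sum_s\mathsf T_s(w)^2)\le2$ on $[-1,1]$.
- The map $\varphi\mapsto p_i(\cos\varphi)$ is $n$-Lipschitz, so it is at least $\frac12$ when $|\varphi-\varphi_i|\le1/(2n)$.
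- By the Chebyshev recurrence, the absolute coefficients of $\mathsf T_s$ sum to at most $3^s$. Those of $p_i$ therefore sum to at most $3^n\le T^{1/4}$.

Let $M_j=2^{j+1}n$ and $w_j=e^{-z/M_j}$. Since $\log T\le\sqrt L$, we have $M_P\le L/2$. For $1\le j\le P$ and $b<i\le2b$, define
$$h_{j,i}(z)=w_j(1-w_j)\,p_i(w_j),\qquad g_0(z)=\frac14+\frac{0^z}4+\frac1{4P}\sum_{j=1}^P\Big(w_j+\frac1{n+1}\sum_{s=1}^{n+1}w_j^s\Big).$$
Then $g_0(0)=1$, $g_0(z)\in[\frac14,\frac34]$ for $z\ge1$, and $h_{j,i}(0)=0$. We check the other hypotheses of Lemma 1.

*Overlap.* Since $w_j^2=w_{j-1}$, the numbers $w_j(1-w_j)=w_j-w_{j-1}$ sum to at most $1$. Each lies in $[0,\frac14]$. Hence $\sum_{j,i}h_{j,i}(z)^2\le\frac12$.

*Width.* Consider the real $z$ with $|\arccos w_j-\varphi_i|\le1/(2n)$. The angles $\varphi=\arccos w_j$ lie in $[\pi/6,\pi/3]$, so $w_j\ge\frac12$ and $h_{j,i}\ge\frac1{18}$ there. Since $dz/d\varphi=M_j\tan\varphi$, these $z$ form a subinterval of $(0,M_j)$ of length at least $M_j/(\sqrt3n)$. It contains at least $M_j/(4n)$ integers. At each of them,
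$$\nabla g_0(z-1)\ge\frac{w_j(e^{1/M_j}-1)}{4P}\ge\frac1{8PM_j}.$$
The total is at least $1/(192K)$, so we may take $\kappa=1/192$.

*Monotonicity.* Each $h_{j,i}$ is a combination of $w_j,\dots,w_j^{n+1}$ with coefficients of size at most $2T^{1/4}$. As $P,n=O(\log T)$, we have $2\varepsilon T^{1/4}\le1/(4P(n+1))$ for large $T$. Thus $g_0+\varepsilon h_{j,i}$ is a mixture of curves $u^z$.

Lemma 1 now applies when $m_0$ and $T$ are large enough.

**Part (b).** Let $g_0(z)=\frac14+\frac140^z+\frac12e^{-z/L}$, so that $\nabla^sg_0\ge\frac16(2L)^{-s}$. Fix a smooth $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $h_i(z)=\beta(Kz/L-i+1)$ and $K=\lfloor\gamma_rT^{1/(2r+1)}\rfloor$, where $\gamma_r\le\frac14$.

The $h_i$ have disjoint supports. Since $L\ge4K$, each equals $1$ on at least $L/(4K)$ integers, so we may take $\kappa=1/48$. Moreover, $|\nabla^sh_i|\le\|\beta^{(s)}\|_\infty(K/L)^s$ and $\varepsilon K^r\le\gamma_r^{r+1/2}$. For small $\gamma_r$, every $g_0+\varepsilon h_i$ is therefore $r$-monotone, and Lemma 1 applies. ∎

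## B Proof of Theorem 2

For a function on a finite ordered set, let $\mathrm{TV}$ be the sum of the norms of its consecutive increments. The first lemma measures length by counting sign changes, as in Edelman and Kostlan (1995).

**Lemma 2.** Let $G\succ0$, $z_1\le z_2\le\cdots$ and $u_i=G^{-1/2}\phi(z_i)$. If all $|u_i|\le\rho$, then $\mathrm{TV}(u)\le6d\rho$.

*Proof.* We have $|u_{i+1}-u_i|\le\big||u_{i+1}|-|u_i|\big|+\rho\,\angle(u_i,u_{i+1})$. Within an octave, $|u|^2$ is a polynomial in $z$ of degree at most $2B-2$. So $|u|$ crosses almost every level at most $2B-2$ times, and its variation is at most $(2B-2)\rho$.

For a standard Gaussian vector $\xi$, the sign of $\langle\xi,u\rangle$ changes between $i$ and $i+1$ with probability $\angle(u_i,u_{i+1})/\pi$. It changes at most $B-1$ times within an octave, so the angles there sum to at most $\pi(B-1)$. Moving to another octave costs at most $2\rho$. Each octave thus contributes at most $6B\rho$. ∎

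**Lemma 3.** Let $Z_1,\dots,Z_n$ be independent random functions on a finite ordered set, with $|Z_t|\le H$. Suppose that $\frac1n\sum_t\mathbb EZ_t(a)^2\le V$ for all $a$, and that $\frac1n\sum_t\mathbb E\,\mathrm{TV}(Z_t|Z_t|)\le NV$ with $N\ge1$. Then
$$\Big\|\max_a\Big|\frac1n\sum_t\big(Z_t(a)-\mathbb EZ_t(a)\big)\Big|\Big\|_{L^4}\le C\sqrt{\frac{V\log2N}n}+C\,\frac{H\log2N}n.$$

*Proof.* Split the set into at most $N+1$ intervals, on each of which the averaged expected variation is at most $V$. Fix one interval, with first point $a_1$. Let $W$ be the maximum of $|\sum_t(Z_t-\mathbb EZ_t)|$ on it. By symmetrization, $\mathbb EW\le C\,\mathbb E\max_a|\sum_t\xi_tZ_t(a)|$ for independent standard Gaussians $\xi_t$.

Let $\sigma(a)$ be the sum over $t$ of the variation of $Z_t|Z_t|$ between $a_1$ and $a$. The inequality $(u-u')^2\le2\big|u|u|-u'|u'|\big|$ gives
$$\sum_t(Z_t(a)-Z_t(b))^2\le2|\sigma(a)-\sigma(b)|.$$
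Given the $Z_t$, the increments of the Gaussian process thus have no more variance than those of Brownian motion at times $2\sigma(a)$. By the Sudakov–Fernique comparison, its expected maximal deviation from its value at $a_1$ is at most $C\sqrt{\max\sigma}$. Adding the value at $a_1$ and using Jensen's inequality gives $\mathbb EW\le C\sqrt{nV}$.

Talagrand's inequality for independent bounded summands (Massart, 2000) states that $\mathbb P(W>2\mathbb EW+C\sqrt{nVu}+CHu)\le e^{-u}$ for all $u>0$. Take a union bound over the intervals and integrate. ∎

**Lemma 4.** In (4), conditionally on $\omega_t$ and $q$, for every arm $a$ and every set of arms $S$,
$$\mathbb EZ_t(a)^2\le|v_t(a)|^2,\qquad\mathbb E\,\mathrm{TV}_S(Z_t|Z_t|)\le2\max_S|v_t|\cdot\mathrm{TV}_S(v_t),$$
$$\big|\mathbb EZ_t(a)-\mathbb 1\{a\in\mathcal E\}f_{\omega_t}(a)\big|\le|v_t(a)|\big(\sqrt\lambda+1/T\big)+1/T.$$

*Proof.* For every vector $w$, $\mathbb E\langle w,v_t(a_t)\rangle^2\le|w|^2$. This gives the first bound. The second follows by Cauchy–Schwarz from $\big|u|u|-u'|u'|\big|\le(|u|+|u'|)|u-u'|$.

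For the third, let $a\in\mathcal E$. By (3), replacing $g_{\omega_t}$ with $\langle\theta,\phi\rangle$ changes $\mathbb EZ_t(a)$ by at most $|v_t(a)|/T$. The result is $\langle\theta,\phi_a\rangle-\lambda\phi_a^\top Q^{-1}\theta$. Since $Q$ is block diagonal, only the octave of $a$ enters the last term. That term is therefore at most $\sqrt\lambda\,|v_t(a)|$ in absolute value. ∎

Since regret is nonnegative, we may analyze all phases as if they were completed. Note that $\epsilon_\ell\ge2^{-\ell}\ge\frac12\sqrt{D/T}$. The assumptions on $L$ give $d=O(\log^2T)$ and $\log^2d\le CJ$.

**Cells.** We claim that $|G_j^{-1/2}\phi_a|\le3$ on $A_j$. This holds for $j=0$. If it holds for $j-1$, Lemma 2 shows that $\mathcal P_j(x)$ has at most $D$ cells. Since $G_j\succeq G_{j-1}/4$, the polygon of each cell has length less than $2$ after applying $G_j^{-1/2}$. Its representative has norm at most $1$, which proves the claim.

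Deleting arms only shortens polygons. Hence *each cell of $\mathcal P_j(x)$ meets at most three cells of $\mathcal P_{j+1}(x)$.*

**Interior error.** Fix a phase $\ell$. Condition on the earlier phases and on the samples of its interior rounds. For nonempty $S\subseteq A_\ell$, let $N_t(S)$ count the cells of $\mathcal P_\ell(x_t)$ that meet $S$, and let $\bar N(S)$ be its average over these rounds.

The interior consists of whole octaves, and $Q\succeq G_\ell/(2D)$ on their coordinates. Hence $|v_t|\le3\sqrt{2D}$ on $A_\ell$. Also $\mathrm{TV}_S(v_t)\le C\sqrt D\,N_t(S)$, because each cell, each step between cells, and the step into the interior contribute $O(\sqrt D)$.

Every arm has $|v_t|\le\sqrt{2/\lambda}$, so $|Z_t|\le CD2^\ell$ on $A_\ell$. By Lemma 4, the bias there is $O(2^{-\ell})$. Let $e_1$ be the average of $Z_t-\mathbb 1_{\mathcal E}f_{\omega_t}$ over the interior rounds. Lemmas 3 and 4, with $V=18D$, give the conditional bound
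$$\big\|\max_S|e_1|\big\|_{L^4}\le C2^{-\ell}\log\big(2\bar N(S)\big).\tag{5}$$

**Edge error.** At most one arm per value of $z$ enters $\mathcal U(x)$, so $|\mathcal U|\le T$. Each addition at least doubles the determinant of the matrix in the selection rule. Thus $2^{|\mathcal U|}\le(1+2T^3)^d$, and $|\mathcal U|\le4d^2$.

Just after an active arm $a$ is scanned, the quadratic form in the selection rule is at most $1$, and it involves only arms $b\ge a$. If $a$ is in the edge, so is every such $b$ in its octave. Consequently $|v_t|^2\le2|\mathcal U|\le8d^2$ on $A_\ell$. It follows that $|Z_t|\le8d^2$ there and, by Lemmas 2 and 4, that $\mathbb E\,\mathrm{TV}_{A_\ell}(Z_t|Z_t|)\le Cd^3$.

The edge occupies only $B$ coordinates, so
$$\sum_ap_t(a)|v_t(a)|^2\le2\,\mathrm{tr}\big(Q^{-1}(Q-\lambda\,\mathrm{Id})\big)\le2B.$$
Compare the unnormalized weight of an active arm $a$ with the total weight, using $u/2\le\log(1+u)\le u$ on $[0,1]$. Since $n'_\ell\ge d^4$ and $m\le T^2$,
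$$\frac1{n'_\ell}\sum_t|v_t(a)|^2\le4B+\frac{16d^2\log m}{n'_\ell}\le5B.$$

Given the earlier phases, $p_t$ depends only on samples. So the $Z_t$ are independent conditionally on the samples of the edge rounds. By Lemmas 3 and 4, the maximum over $A_\ell$ of the absolute average of $Z_t-\mathbb 1_{\mathcal E}f_{\omega_t}$ has $L^4$ norm at most
$$C\sqrt{\frac{B\log^2d}{D4^\ell}}+C\,\frac{d^2\log^2d}{D4^\ell}+\frac{Cd}T=O(2^{-\ell}).$$
Here we used $\log^2d\le CJ$ and $2^\ell\ge d^2$.

Finally, in both kinds of rounds, the functions $\mathbb 1_{\mathcal E}f_{\omega_t}$ are i.i.d. with values in $[0,1]$, and their squares have variation at most $2$. By Lemma 3, the maximal deviations of their averages from their means are $O(2^{-\ell})$ in $L^4$. The two means add up to $\mu$. Therefore
$$\hat\mu-\mu=e_1+e_2\ \text{ on }A_\ell,\qquad\big\|\max_{A_\ell}|e_2|\big\|_{L^4}\le C2^{-\ell}.\tag{6}$$

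**A good arm survives.** Write $e=\hat\mu-\mu$ and $\delta=|\tau_\ell-\mu(b_\ell)|$, so that $\|\delta\|_{L^4}\le C2^{-\ell}$. Let $a^*_\ell$ be a best arm in $A_\ell$. Since $b_\ell$ is always kept,
$$\mu(a_\ell^*)-\mu(a^*_{\ell+1})\le\big(|e(a^*_\ell)|+\delta-\epsilon_\ell\big)_+\le\big(|e(a^*_\ell)|+\delta\big)^4/\epsilon_\ell^3.$$
By (5) and (6), the expectation is at most $C2^{-\bar\ell}(16/27)^{\bar\ell-\ell}$. Summing over phases gives $\mathbb E\Delta(a^*_\ell)\le C2^{-\bar\ell}$ for every $\ell$.

Step 2 forms at most $D$ groups, and each group $S$ has $\bar N(S)\le2$. The arm selected from the group $S$ containing $a^*_\ell$ is worse than $a_\ell^*$ by at most $2\max_S|e|$. By (5), (6) and the guarantee of MOSS,
$$\mathbb E\Delta(b_\ell)\le C\epsilon_\ell.\tag{7}$$

**Exploration is cheap.** Every $a\in A_{\ell+1}$ satisfies $\Delta(a)\le\zeta+|e(a)|$, where $\zeta=\Delta(b_\ell)+\delta+\epsilon_\ell$ has mean $O(\epsilon_\ell)$. Taking $S=A_\ell$ in (5) gives
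$$\mathbb E\max_{A_{\ell+1}}\Delta\le C\epsilon_\ell\log d.\tag{8}$$

Now let $X$ be an independent feature vector. Two partitions into at most $D$ intervals have at most $2D$ intersecting pairs. Hence $\sum_{S\in\mathcal P_\ell(X)}\bar N(S)\le2D$. Each such $S$ contains at most three level-$(\ell+1)$ representatives for $X$. Summing over these representatives, and using (5), (6) and $\log2N\le N$,
$$\mathbb E\sum_{\text{representatives }a}\Delta(a)\le3\,\mathbb E\sum_{S\in\mathcal P_\ell(X)}\big(\zeta+\max_S|e|\big)\le CD\epsilon_\ell.\tag{9}$$
For $0\le\ell<\ell_0$ and large $T$, we have $\epsilon_\ell\ge1$, so (7)–(9) hold trivially.

**Total regret.** By (7) and (9), the interior rounds of phase $\ell$ cost at most
$$Cn_\ell\Big(\epsilon_{\ell-1}+\sum_{j\le\ell}4^{j-\ell}\epsilon_{j-1}\Big)=O(n_\ell\epsilon_\ell)$$
in expectation. The edge rounds cost $O(n_\ell\epsilon_\ell)$ by (8). Steps 3 and 4 cost $2n_\ell\,\mathbb E\Delta(b_\ell)=O(n_\ell\epsilon_\ell)$. The terms $n_\ell\epsilon_\ell$ grow with ratio $4/3$, so the total is $O(D2^{\bar\ell})=O(\sqrt{DT})$. ∎

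## C Proof of Theorem 3

Let $n=\lceil T^{1/(2r+1)}\rceil$. In each round, the algorithm draws $a_t$ from a distribution $p$ with full support, chosen before seeing $x_t$. Fix the sample $\omega$ and write $g=g_\omega$. Let $\bar p(z)$ be the $p$-mass of the arms that contain $y$ and have $z_a=z$.

**Intervals.** Split $\{0,\dots,L-1\}$ greedily into $O(n\log L)$ intervals $[u,u']$ with $u'-u\le u/n$. Then isolate the points at which the cumulative mass of $\bar p$ first reaches a positive multiple of $1/n$. This adds at most $2n$ intervals, and each interval $I$ is now a singleton or has $\bar p(I)\le1/n$.

Let $\mathrm{err}(I)$ be the uniform distance on $I$ from $g$ to the polynomials of degree less than $r$. Apply (1) with $N=u'$. The coefficients in its remainder are at most $(u'-u)^{r-1}/(r-1)!$, and $u'-u\le j/n$. Hence
$$\mathrm{err}(I)\le n^{1-r}\sum_{j=u}^{u'-r}\binom{j+r-1}{r-1}\nabla^rg(j).$$
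By (1) with $z=0$ and $N=L-1$, these sums over $j$ add up to at most $1$ over all intervals. Singletons have no error, so
$$\sum_I\bar p(I)\,\mathrm{err}(I)\le n^{-r}.\tag{10}$$

**One-sided interpolation.** Say that $(z_1,\dots,z_r)$ *bounds* $z$ if there are coefficients with $\sum_i|c_i|\le2r$ such that:

- $\sum_ic_ig(z_i)\ge g(z)$ for all $r$-monotone $g$;
- $\sum_ic_iP(z_i)=P(z)$ for all polynomials $P$ of degree less than $r$.

Among any $r+1$ points, one is bounded by the others. This is clear if two coincide. Otherwise, let $\sum_iw_ig(z_i)$ be $(-1)^r$ times the divided difference at these points. A divided difference at integers is a nonnegative combination of divided differences of the same order at consecutive integers (Popoviciu's lemma; see de Boor, 2005). Hence this sum is nonnegative for $r$-monotone $g$.

The sum vanishes on polynomials of degree less than $r$, so $\sum_iw_i=0$. If $w_0$ is the most negative weight, then $\sum_i|w_i|\le2r|w_0|$. The coefficients $c_i=w_i/|w_0|$ therefore bound the corresponding point.

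**Optimistic estimates.** Fix $I$, and let $S$ be the support of $\bar p$ in $I$. For $z\in S$, let $\pi(z)$ be the probability that $r$ independent draws from $\bar p(\cdot\mid S)$ bound $z$. By exchangeability, $\pi$ has mean at least $1/(r+1)\ge1/(2r)$ under $\bar p(\cdot\mid S)$. Thus $S'=\{z\in S:\pi(z)\ge1/(4r)\}$ has $\bar p(S')\ge\bar p(S)/(4r)$.

For $z\in S'$, let $\nu_z$ be the mean of the signed measure with mass $c_i$ at $z_i$, conditionally on the draws bounding $z$. Then $\|\nu_z\|_1\le2r$ and $|\nu_z(u)|\le8r^3\bar p(u)/\bar p(S)$. Define
$$Z(z)=o_t\,\frac{\nu_z(z_{a_t})}{\bar p(z_{a_t})},\qquad V(z)=\frac{16r^4}{\bar p(S)},$$
with $Z(z)=0$ if $o_t=0$. It follows that
$$0\le\mathbb EZ(z)-g(z)\le(2r+1)\,\mathrm{err}(I),\qquad\mathbb EZ(z)^2\le V(z),\qquad\sum_{z\in S'}\bar p(z)V(z)\le16r^4.$$

Replace $S$ by $S\setminus S'$ and repeat, for $\lceil4r\log T\rceil$ steps or until $S$ is empty. At most $\bar p(I)/T$ of the mass remains, and there we set $Z=V=1$.

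Give each arm containing $y$ the values at $z_a$, and set $Z=V=0$ on the other arms. Both functions are known at the end of the round. They satisfy $\mathbb EZ\ge f_\omega$ and $\mathbb EZ^2\le V$. By (10),
$$\langle p,\mathbb EZ-f_\omega\rangle\le\beta:=(2r+1)n^{-r}+1/T,\qquad\langle p,V\rangle\le\bar V:=Cr^5n\log L\log T.$$

**Exponential weights.** We follow Auer et al. (2002), with a soft truncation in the style of Catoni (2012). For $\eta\in(0,1]$, let $p_t(a)\propto\prod_{t'<t}\Gamma_{t'}(a)$, where
$$\Gamma(a)=\begin{cases}\big(1+\eta Z(a)+\eta^2Z(a)^2\big)\,e^{\eta^2V(a)}&\text{if }V(a)\le1/\eta,\\e^\eta&\text{otherwise.}\end{cases}$$

Since $\log(1+u+u^2)\ge u-u^2$ for all real $u$, we have $\mathbb E\log\Gamma\ge\eta f_\omega$ in both cases. Since $e^u\le1+2u$ on $[0,1]$ and $0\le\mathbb EZ\le\sqrt V$, we also have $\mathbb E\Gamma\le1+\eta\,\mathbb EZ+7\eta^2V$ in both cases.

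For every arm $a$, $\sum_t\log\Gamma_t(a)\le\log m+\sum_t\log\langle p_t,\Gamma_t\rangle$. Taking expectations and using $\log u\le u-1$ gives
$$\mathbb E[R(T)]\le\frac{\log m}\eta+7\eta\bar VT+\beta T.$$
Choose $\eta=\sqrt{\log m/(\bar VT)}$. If this exceeds $1$, the claim follows from $R(T)\le T$. Otherwise it follows from $T^{1/(2r+1)}\le n\le2T^{1/(2r+1)}$. ∎
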